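\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\let\Re\undefined
\let\Im\undefined
\DeclareMathOperator{\Re}{Re}
\DeclareMathOperator{\Im}{Im}
\DeclareMathOperator{\supp}{supp}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}

\title{Orthogonal polynomials in the normal matrix model
whose zeros miss the mother body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the orthogonal polynomials of degree $n$ for the planar weight
$\prod_k |z-a_k|^{2c_kN}e^{-N|z|^2}$, with fixed $a_k$ and $c_k>0$, as $n,N\to\infty$
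and $n/N\to1$. Kieburg, Kuijlaars and Lahiry proved that for two symmetric insertions,
in the phase where the mother body of the droplet is an interval, the zeros accumulate
on that interval. They suggested that this behavior is general. We construct
counterexamples in which the droplet is an analytic Jordan domain with a mother body on
a single analytic arc. With two insertions of unequal strength, the fraction of zeros
that tend to the arc can be arbitrarily small. With many insertions the same happens
when the arc is a real interval. Three arbitrarily weak insertions, added to the
symmetric model with $c>4$ and $a$ large, keep the mother body on an interval and move a
positive fraction of the zeros off the real line. In each case the limiting zero
distribution exists and its support separates the plane, so it is not a mother body in
the sense of Gustafsson.

All examples have their insertions far from the origin. In that regime, for a mother
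body on an interval, we show that convexity of the external field is the dividing line.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Planar orthogonal polynomials and mother bodies}

Fix distinct nonzero points $a_1,\dots,a_r$ and charges $c_1,\dots,c_r>0$, and put
\begin{equation}\label{norm}
V(z)=\sum_{k=1}^r c_k\log\Big(1-\frac z{a_k}\Big),\qquad
\|p\|^2=\int_\C |p(z)|^2e^{-N(|z|^2-2\Re V(z))}\,dA(z),
\end{equation}
where $dA$ is area measure. Let $P_{n,N}$ be the monic orthogonal polynomial of degree
$n$ for this norm, and let $h_{n,N}=\|P_{n,N}\|^2$. It is the average characteristic
polynomial of the normal matrix model with $r$ insertions. Throughout, $n,N\to\infty$
with $n/N\to t=1$. Other values of $t$ are reduced to this one by scaling.

For a measure $\mu$ we write
\[
U^\mu(z)=\int\log\frac1{|z-w|}\,d\mu(w),\qquad C_\mu(z)=\int\frac{d\mu(w)}{z-w}.
\]
The eigenvalues fill the droplet $\Omega$, a compact set of area $\pi$. If $U^\Omega$
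is the potential of $\frac1\pi dA|_\Omega$, then $\Omega$ is characterized \cite{ST} by
the existence of a constant $\ell$ with
\begin{equation}\label{EL}
|z|^2-2\Re V(z)+2U^\Omega(z)
\begin{cases}=\ell,& z\in\Omega,\\ \ge\ell,& z\in\C.\end{cases}
\end{equation}
The zeros of $P_{n,N}$ are expected to lie on a much thinner set. Following Gustafsson
\cite{Gu}, in the formulation of Bleher and Silva \cite[Section 2.6]{BS}, a probability
measure $\mu$ on $\Omega$ is a \emph{mother body} if
\begin{itemize}
\item[(M1)] $U^\mu=U^\Omega$ outside $\Omega$, and $U^\mu\ge U^\Omega$ everywhere;
\item[(M2)] $\supp\mu$ has zero area;
\item[(M3)] $\C\setminus\supp\mu$ is connected.
\end{itemize}
By (M3), the field of a mother body is the analytic continuation of the exterior field
of the droplet.

\subsection{Normal matrix model with insertions}

A relation between the zeros and the continuation of the exterior field was studied by
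Elbau \cite{El} for polynomial potentials, and was conjectured by Balogh and Harnad
\cite{BH} for superharmonic perturbations of the Gaussian weight. For $r=1$, in the
regime where the droplet is simply connected, Balogh, Bertola, Lee and McLaughlin
\cite{BBLM} proved that the zeros tend to a mother body on an analytic arc. There are
similar results for the spherical ensemble \cite{BFKL}, and for the contour
regularization of the cubic model \cite{BK,BS}.

Kieburg, Kuijlaars and Lahiry \cite{KKL} treated two equal charges $c$ at $\pm ia$, with
$a^2\ge2c$, $cN$ an integer, and $t$ below a critical value $t^*$. There the mother body
$\mu$ lives on a real interval, and for $n=tN$ they obtain
\begin{equation}\label{KKLformula}
P_{n,N}(z)=(\rho F'(z))^{1/2}\exp\Big(n\int\log(z-x)\,d\mu(x)\Big)\big(1+O(1/n)\big),
\qquad z\in\C\setminus\supp\mu .
\end{equation}
Here $F$ is the exterior conformal map of $\Omega$ and $\rho$ is its capacity. Outside
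the droplet such a formula holds in great generality, by the work of Hedenmalm and
Wennman \cite{HW}. Hedenmalm \cite{He} recently showed, in a general real analytic
setting, that the zeros stay at a fixed distance inside the boundary. It is suggested in
\cite[Section 2.3]{KKL} that the extension of \eqref{KKLformula} up to the mother body
should also be general.

We show that it is not. Our models have a droplet and a mother body with the same
regularity as in \cite{KKL}, and yet the zeros go elsewhere.

The closest earlier work is that of Lee and Yang \cite{LY17,LY23}, who found zeros on
closed curves when the exponents $c_kN$ stay bounded. In their setting the insertions
disappear from the limiting potential, so the droplet cannot detect them. In our
examples the potential is fixed, and every insertion is a pole of the Schwarz function
of the droplet.

\subsection{Distant insertions}

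A \emph{configuration} is a nonempty finite set $\mathcal C$ of pairs $(b_k,c_k)$ with
distinct $b_k\ne0$ and $c_k>0$. The \emph{model} $(\mathcal C,L)$ has charges $c_k$ at
\[
a_k=L\,\overline{b_k}.
\]
The parameter $L$ is large, but it is fixed while $n,N\to\infty$. The droplet is then
close to the unit disk, and the zeros live on the scale $\zeta=Lz$.

The following formal computation serves only as motivation. For integer $c_kN$, letting
$L\to\infty$ in the type I multiple orthogonality of \cite{BKP} turns $P_{n,N}(\zeta/L)$
into a multiple of the Appell polynomial
\begin{equation}\label{appell}
\oint\frac{e^{N\zeta s}\,ds}{s^{n+1}\prod_k(1-s/b_k)^{c_kN}},
\end{equation}
where the contour is a small circle around $0$. The saddle points solve $Z(s)=\zeta$, with
\begin{equation}\label{Z}
Z(s)=\frac1s+\sum_k\frac{c_k}{s-b_k}.
\end{equation}
The mother body only involves the solution $s\sim1/\zeta$ and its continuation, whose
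values fill a domain $\Sigma$. A weak charge at a point $b\notin\overline\Sigma$ hardly
changes this solution. However weak it is, the contour in \eqref{appell} cannot be moved
across $b$. Our examples place $b$ outside $\overline\Sigma$ and in the way of the contour.

\section{Statement of results}

\subsection{Two insertions}

\begin{definition}
A measure is \emph{one-cut regular} if it is the image of the semicircle law
$\frac2\pi\sqrt{1-x^2}\,dx$ under a conformal map of a neighborhood of $[-1,1]$.
A model \eqref{norm} is \emph{one-cut regular} if
\begin{itemize}
\item[(a)] its droplet is bounded by an analytic Jordan curve, and the inequality in
\eqref{EL} is strict outside the droplet;
\item[(b)] the droplet has a one-cut regular mother body $\mu$, supported in its interior;
\item[(c)] the map $F$ extends to a conformal map of $\C\setminus\supp\mu$.
\end{itemize}
\end{definition}

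Thus $\mu$ lives on an analytic arc, with a positive analytic density that vanishes like
a square root at both ends. We say that \emph{the zeros have limit $\nu$} if the
normalized zero counting measures of $P_{n,N}$ converge weakly to $\nu$ as $n,N\to\infty$
with $n/N\to1$. If \eqref{KKLformula} holds, even in modulus and up to a factor
$e^{o(n)}$, then $\nu=\mu$.

\begin{theorem}\label{thm:two}
For every $\eta>0$ there is a one-cut regular model with two insertions, of rational
charges $c_2<c_1<\eta$, whose zeros have a limit $\nu$ with
\[
\nu(\supp\mu)<\eta .
\]
The support of $\nu$ separates the plane. In particular $\nu$ is not a mother body of the
droplet.
\end{theorem}

By \cite{BBLM} there is no such model with one insertion. So the number two is optimal,
and the result of \cite{KKL} does not extend to all one-cut regular models with two
insertions.

\subsection{Mother bodies on a real interval}

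Imposing the symmetries of \cite{KKL}, together with a mother body on an interval, does
not restore the result. Let
\begin{equation}\label{mstar}
m_*(\zeta)=\begin{cases}
\max(\log|\zeta|,\,|\Re\zeta|-1),&|\zeta|\le1,\\
\log|\zeta|,&|\zeta|\ge1.\end{cases}
\end{equation}
Then $m_*=-U^{\nu_*}$, where $\nu_*$ is Szeg\H{o}'s limiting zero distribution for the
rescaled Taylor polynomials of $\cosh$ \cite{Sz}. Its support consists of the segment
$[-i/e,i/e]$ and the closed curve $|\zeta|=e^{|\Re\zeta|-1}$, $|\zeta|\le1$.

\begin{theorem}\label{thm:interval}
There is a sequence of one-cut regular models with the following properties.
\begin{itemize}
\item[\rm(a)] Each model has rational charges and is symmetric in both axes. Its mother
body $\mu$ is supported on a real interval $[-x_1,x_1]$.
\item[\rm(b)] In each model the zeros have a limit $\nu$, whose support separates the plane.
\item[\rm(c)] Along the sequence, the image of $\nu$ under $z\mapsto z/x_1$ tends weakly
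to $\nu_*$. In particular $\nu(\R)\to0$.
\end{itemize}
\end{theorem}

We have no bound for the number of insertions in this sequence. If only a positive
fraction of the zeros has to leave the real line, then five insertions suffice, and
three of them can be arbitrarily weak.

\begin{theorem}\label{thm:five}
Let $c>4$ and $\eta>0$. There are $b\in\C\setminus\R$, $b'>0$ and rational
$\varepsilon,\varepsilon'\in(0,\eta)$ such that the following holds for every
sufficiently large $a$. The model with weight
\[
|z^2+a^2|^{2cN}\,\big|(z-ab)(z-a\bar b)\big|^{2\varepsilon N}\,
|z-ab'|^{2\varepsilon'N}\,e^{-N|z|^2}
\]
is one-cut regular, and its mother body $\mu$ is supported on a real interval. Its zeros
have a limit $\nu$ with $\nu(\C\setminus\R)>0$, and $\supp\nu$ separates the plane.
\end{theorem}

The equation for $t^*$ in \cite[Section 5]{KKL} gives $t^*\to c/4$ as $a\to\infty$. So for
$\varepsilon=\varepsilon'=0$ these parameters are in the range covered there.

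\begin{remark}
We never assume that $c_kN$ is an integer. For rational charges the theorems hold in
particular along those $N$ for which it is.
\end{remark}

\begin{remark}
The name mother body is also used more loosely, for any measure on a null set with the
same exterior potential as the droplet. Our measures $\nu$ do have these two properties,
so that weaker form of the expectation is not contradicted. What fails is (M3), and with
it the recipe of finding the zeros by continuing the exterior formula up to a one-cut
regular mother body.
\end{remark}

\subsection{The dividing line}

\begin{definition}\label{def:regular}
A function $Z(s)=1/s+\Phi(s)$ is \emph{regular} if there is a one-cut regular measure
$\mu_\infty$, with support $\Delta$, such that $\Phi$ is holomorphic near the closure of
\[
\Sigma=C_{\mu_\infty}(\overline\C\setminus\Delta)
\]
and $Z(C_{\mu_\infty}(\zeta))=\zeta$. A configuration is regular if \eqref{Z} is. It is
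of \emph{interval type} if, in addition, it is invariant under complex conjugation and
$\Delta\subset\R$.
\end{definition}

If $\mathcal C$ is regular and $L$ is large, then the model $(\mathcal C,L)$ is one-cut
regular and its zeros have a limit $\nu$, see Propositions \ref{prop:droplet} and
\ref{prop:limit}. For a configuration of interval type, put
\[
G(x)=\mathrm{p.v.}\!\int\frac{d\mu_\infty(y)}{x-y},\qquad x\in\Delta .
\]
This function is analytic on $\Delta$. It is the derivative of the external field in
which $\mu_\infty$ is the equilibrium measure on $\Delta$.

\begin{theorem}\label{thm:convex}
Let $\mathcal C$ be of interval type.
\begin{itemize}
\item[\rm(a)] Suppose $G'>0$ on $\Delta$. Then $\nu=\mu$ for all large $L$. This remains
true after adding sufficiently weak charges, symmetrically under conjugation, at any
given finite set of points outside $\overline\Sigma$.
\item[\rm(b)] Suppose $G'<0$ somewhere on $\Delta$. Then by adding at most two
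arbitrarily weak charges outside $\overline\Sigma$ one obtains a configuration of
interval type such that, for all large $L$, $\nu\ne\mu$ and $\supp\nu$ separates the plane.
\end{itemize}
\end{theorem}

\subsection{Method of proof and plan of the paper}

In Section \ref{sec:droplet} we construct the droplet and its mother body by perturbation
from $L=\infty$. In Section \ref{sec:descent} we prove a version of \eqref{appell} for
finite $L$. It expresses $P_{n,N}$ inside the droplet through its values far outside,
which are known from potential theory. A scalar steepest descent analysis then gives the
potential of $\nu$ as a max--min level. This is only a tool for us, and we prove it for
distant insertions only. The examples are constructed in Sections \ref{sec:two} and
\ref{sec:interval}.

Several ingredients have precedents. Szeg\H{o} curves for Appell polynomials with a fixed
generating function are due to Boyer and Goh \cite{BG}. The function $\Phi$ is the
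$R$-transform of $\mu_\infty$; see \cite{CJ} for its role when the Appell polynomials
are real rooted. That an arbitrarily weak charge can move the zeros by a finite amount is
the discontinuity found in \cite{LY17}. The selection of the saddle point in Lemma
\ref{lem:level} is of the same kind as the barrier construction of H\"agg and Shapiro
\cite{HS1,HS2} for derivatives of powers of a polynomial. In \cite{HS2} vanishing masses
are also used to create holes, in the set swept out by the zeros of all derivatives.

We write $f^*(z)=\overline{f(\bar z)}$, and $D(z,\delta)$ is an open disk. We use two
standard facts about subharmonic functions \cite[Theorems 3.2.12 and 3.2.13]{Ho}. A
sequence that is locally bounded above and converges almost everywhere to a finite limit
converges in $L^1_{\rm loc}$. Its gradients then converge in $L^1_{\rm loc}$, and its
Riesz measures converge vaguely.

\section{Droplet and mother body}\label{sec:droplet}

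\subsection{One-cut regular measures}

\begin{lemma}\label{lem:GQ}
Let $\Delta$ be a smooth Jordan arc and let $C$ be holomorphic in $\C\setminus\Delta$,
with $\zeta C(\zeta)\to1$ at infinity. Then $C$ is the Cauchy transform of a one-cut
regular measure with support $\Delta$ if and only if
\begin{equation}\label{GQ}
C=G+\sqrt Q\quad\text{near }\Delta,
\end{equation}
where $G$ and $Q$ are holomorphic in a neighborhood of $\Delta$, the only zeros of $Q$
are simple zeros at the endpoints, and $\sqrt Q\,d\zeta$ is purely imaginary along $\Delta$.
\end{lemma}

\begin{proof}
The Cauchy transform of the semicircle law is $2x-2\sqrt{x^2-1}$. If $\mu$ is its image
under $\chi$, then $\chi'(x)C_\mu(\chi(x))+2\sqrt{x^2-1}$ is holomorphic near $[-1,1]$.
This gives \eqref{GQ} with
\begin{equation}\label{change}
\sqrt{Q(\zeta)}\,d\zeta=-2\sqrt{x^2-1}\,dx .
\end{equation}

Conversely, assume \eqref{GQ}. Both sides of \eqref{change} have period $2\pi i$ around
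their cuts. Integrate \eqref{change} from an endpoint of $\Delta$ and from $x=1$, and
solve for $x$. Near the endpoint this is done by taking powers $2/3$. Along $\Delta$ both
integrals are imaginary and strictly monotone. Since the periods agree, $x$ reaches $-1$
at the other endpoint, where we take powers $2/3$ again. The function $x(\zeta)$ is
locally conformal and injective on $\Delta$, hence conformal near $\Delta$. If $\mu$ is
the pullback of the semicircle law, then $C-C_\mu$ is entire and vanishes at infinity.
\end{proof}

Let $Z$ be regular and let $U$ be a thin Jordan neighborhood of $\Delta$. By analytic
continuation, $Z(G\pm\sqrt Q)=\zeta$ in $U$. So the values $G\pm\sqrt Q$ fill an annulus
$\mathcal A$ that $Z$ maps two-to-one onto $U$, and $\Gamma=\partial\Sigma$ is an
analytic Jordan curve in $\mathcal A$.

\begin{lemma}\label{lem:stable}
Let $Z$ be regular. Suppose that $sZ_j(s)$ and $T_j(s)$ are holomorphic in a fixed
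neighborhood of $\overline\Sigma$ and converge uniformly there to $sZ(s)$ and to $s$.
Suppose also that $T_jZ_j=1$ at $s=0$. Then for large $j$ there are a one-cut regular
measure $\mu_j$, with support $\Delta_j$, and a conformal map $\xi_j$ of
$\overline\C\setminus\Delta_j$ with $\xi_j(\infty)=0$, such that
\[
Z_j(\xi_j(\zeta))=\zeta,\qquad C_{\mu_j}=T_j\circ\xi_j .
\]
We have $\mu_j\to\mu_\infty$ and $\Delta_j\to\Delta$, and the functions $G_j,Q_j$ in
\eqref{GQ} converge to $G,Q$ near $\Delta$. If $Z_j=Z_j^*$, $T_j=T_j^*$ and
$\Delta\subset\R$, then $\Delta_j\subset\R$.
\end{lemma}

With $T_j(s)=s$, this says that regularity survives small perturbations of $\Phi$ near
$\overline\Sigma$. In particular it survives the addition of weak charges outside
$\overline\Sigma$.

\begin{proof}
Take Jordan neighborhoods $\Delta\subset U''\Subset U'\Subset U$. By Rouch\'e's theorem,
for large $j$ the equation $Z_j(s)=\zeta$ has exactly one solution $\xi_j(\zeta)$ in
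$\Sigma$ if $\zeta\notin U''$, and exactly two solutions in $\mathcal A$ if
$\zeta\in U'$. On $U'\setminus U''$ the solution $\xi_j$ is one of these two. Let $G_j$
be the half sum, and $Q_j$ the squared half difference, of the values of $T_j$ at the two
solutions. These functions are holomorphic in $U'$ and converge to $G$ and $Q$. So $Q_j$
has just two zeros, which are simple and close to the endpoints of $\Delta$.

We have $T_j\circ\xi_j=G_j+\sqrt{Q_j}$ on $U'\setminus U''$, and
$T_j\circ\xi_j\sim1/\zeta$ at infinity. Hence $\sqrt{Q_j}\,d\zeta$ has period exactly
$2\pi i$. Therefore the integrated equation \eqref{change}, with $Q_j$ in place of $Q$,
has a solution $x_j$ in a fixed neighborhood of $\Delta$, and $x_j\to x$. Indeed, near the
endpoints we take powers $2/3$ of the integrals based at the zeros of $Q_j$, and
elsewhere we use the inverse function theorem. The local solutions match because the
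periods agree.

Let $\mu_j$ be the pullback of the semicircle law under $x_j$. Then $\sqrt{Q_j}$ and
$\xi_j$ continue up to $\Delta_j=x_j^{-1}([-1,1])$, and $T_j\circ\xi_j=C_{\mu_j}$ as in
Lemma \ref{lem:GQ}. In the symmetric case $x_j$ is real on the real line.
\end{proof}

\begin{lemma}\label{lem:interval}
Let $\Sigma\ni0$ be a bounded Jordan domain, symmetric in $\R$. Let $Z=1/s+\Phi$ with
$\Phi=\Phi^*$ holomorphic near $\overline\Sigma$. Put $g(s)=\Im Z(s)/\Im s$, which equals
$Z'(s)$ on the real line. Suppose that $g<0$ in $\Sigma\setminus\{0\}$, and that $g=0$ and
$\nabla g\ne0$ on $\partial\Sigma$. Then $Z$ is regular with this $\Sigma$, and
$\Delta\subset\R$.
\end{lemma}

\begin{proof}
$Z$ maps the upper half of $\Sigma$ properly to the lower half plane. The degree is one,
since large values are taken only near the simple pole at $0$. So $Z$ maps $\Sigma$
conformally onto the complement of the real interval $Z(\partial\Sigma)$. The condition
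$\nabla g\ne0$ says that $Z'\ne0$ on $\partial\Sigma\setminus\R$, and that $Z'=0\ne Z''$
at the two real boundary points. Hence the inverse map has the form \eqref{GQ}, with
$Q<0$ inside the interval.
\end{proof}

\subsection{Construction of the droplet}

\begin{proposition}\label{prop:droplet}
Let $\mathcal C$ be regular. For large $L$ the model $(\mathcal C,L)$ is one-cut regular.
As $L\to\infty$, the droplet tends to the unit disk and $\ell\to1$. The image $\mu_L$ of
the mother body $\mu$ under $z\mapsto Lz$ tends to $\mu_\infty$ in the sense of Lemma
\ref{lem:stable}. It is supported on a real interval if $\mathcal C$ is of interval type.
Moreover, with $u=\Re V-U^\mu$, the function $E(z)=|z|^2-2u(z)-\ell$ satisfies
\begin{equation}\label{Ebound}
E=0\ \text{ on }\partial\Omega,\qquad E>0\ \text{ elsewhere},\qquad
E(z)\ge|z|^2/6\ \text{ for }|z|\ge3/2 .
\end{equation}
\end{proposition}

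\begin{proof}
Put $\tau=L^{-2}$. For $\rho>0$ and complex $\beta_k,\gamma_k$ define
\[
X(\xi)=\frac{\rho^2}\xi+\sum_k\frac{\gamma_k}{\xi-\beta_k},\qquad
Y(\xi)=\tau X^*\Big(\frac{\tau\rho^2}\xi\Big)
=\xi+\tau\sum_k\frac{\overline{\gamma_k}\,\xi}{\tau\rho^2-\overline{\beta_k}\,\xi}.
\]
We impose
\begin{equation}\label{system}
Y(\beta_k)=b_k,\qquad \gamma_kY'(\beta_k)=c_k,\qquad
\rho^2+\Re\sum_k\gamma_k=1+\sum_kc_k .
\end{equation}
At $\tau=0$ this system has the nondegenerate solution $\beta_k=b_k$, $\gamma_k=c_k$,
$\rho=1$. The implicit function theorem gives a unique nearby solution for small $\tau$,
which inherits the symmetries of $\mathcal C$.

Let $f(w)=L^{-1}X(\xi)$ with $\xi=\rho/(Lw)$. On $|w|\ge1/4$ we have
$f(w)=\rho w+O(1/L)$, so $f$ is univalent on $|w|\ge1/3$. Let $\Omega$ be the closed
domain bounded by the image of the unit circle. Its Schwarz function is
\[
S(z)=f^*(1/w)=LY(\xi),\qquad z=f(w),
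\]
so that $S(z)=\bar z$ on $\partial\Omega$. Outside $\Omega$ the poles of $S$ are at
$\xi=\tau\rho^2/\overline{\beta_k}$. By \eqref{system} they lie at
$z=L\overline{Y(\beta_k)}=a_k$ and have residues $\overline{\gamma_kY'(\beta_k)}=c_k$.
Also $zS(z)\to\rho^2+\sum\overline{\gamma_k}$ at infinity. Green's formula gives
\[
\frac1\pi\int_\Omega\frac{dA(w)}{z-w}
=\frac1{2\pi i}\oint_{\partial\Omega}\frac{S(w)\,dw}{z-w}=S(z)-V'(z),
\qquad z\notin\Omega .
\]
So the area of $\Omega$ is $\pi(\rho^2+\sum\overline{\gamma_k}-\sum c_k)$. This number is
real, and hence equals $\pi$ by \eqref{system}.

In the variable $\zeta=Lz=X(\xi)$, the Cauchy transform of the dilated droplet is
$T(\xi)=Y(\xi)-L^{-1}V'(X(\xi)/L)$. The poles near $\xi=0$ cancel, so $T$ is holomorphic
near $\overline\Sigma$. It tends to $\xi$ away from $0$, and hence uniformly. Lemma
\ref{lem:stable}, applied to $X$ and $T$, gives $\mu_L$ and the continuation of
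$F=f^{-1}$. The undilated measure $\mu$ is supported in $|z|=O(1/L)$, and
$U^\mu=U^\Omega$ outside $\Omega$.

We have $2\partial u=S$ and $\partial E=\bar z-S(z)$. So we can choose $\ell$ with $E=0$
on $\partial\Omega$, and then $\ell\to1$. As $L\to\infty$,
\[
E(z)\ge|z|^2-1-2\log\big(|z|+o(1)\big)-o(1)(1+|z|)
\]
uniformly in $\C$. This is positive for $|z|\le2/3$, and at least $|z|^2/6$ for
$|z|\ge3/2$. A critical point $z=f(w)$ of $E$ in the remaining annulus satisfies
$f(w)=f(1/\bar w)$, so it lies on $\partial\Omega$ by univalence. This proves
\eqref{Ebound}.

The function $|z|^2-2\Re V+2U^\Omega-\ell$ equals $E$ outside $\Omega$. It is harmonic
inside $\Omega$ with zero boundary values, so it vanishes there. This is \eqref{EL}.
Finally $2(U^\mu-U^\Omega)=E\ge0$ in $\Omega$, which is (M1).
\end{proof}

We record one identity. For $z\in\Omega\setminus\supp\mu$ the point
$\overline{S(z)}=f(1/\overline{F(z)})$ lies in the closed exterior of $\Omega$, and
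\begin{equation}\label{legendre0}
S^*(S(z))=z,\qquad \Re\big(zS(z)\big)-u\big(\overline{S(z)}\big)-\ell=u(z).
\end{equation}
The first equation holds on $\partial\Omega$ and extends analytically. It shows that the
two sides of the second equation have the same gradient. They agree on $\partial\Omega$
because $E=0$ there.

\section{Steepest descent analysis}\label{sec:descent}

In this section $\mathcal C$ is regular. We first choose a large number $M$, then a small
$\delta$, then a large $L$. All three are fixed when $n,N\to\infty$.

\subsection{Estimates outside the droplet}

\begin{lemma}\label{lem:ext}
For large $N$, every polynomial $p$ of degree at most $n$ satisfies
\begin{equation}\label{tail}
|p(z)|^2e^{-N(|z|^2-2\Re V(z))}\le\|p\|^2e^{-N|z|^2/7},\qquad|z|\ge3/2,
\end{equation}
and all zeros of $P_{n,N}$ lie in $|z|<2$. Moreover $\frac1N\log h_{n,N}\to-\ell$, and
$\frac1N\log|P_{n,N}|\to-U^\mu$ locally uniformly in $|z|>2$.
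\end{lemma}

\begin{proof}
The function $w\mapsto|p(z+w)|^2e^{2N\Re(V(z+w)-\bar zw)}$ is subharmonic. Its mean
against $\frac N\pi e^{-N|w|^2}dA$ shows that the left side of \eqref{tail} is at most
$\frac N\pi\|p\|^2$ for every $z$. We use this on $\partial\Omega$, where $E=0$. The
maximum principle then gives
\begin{equation}\label{BW}
|p(z)|e^{nU^\mu(z)}\le\|p\|e^{N\ell/2+o(N)},\qquad z\notin\Omega,
\end{equation}
and \eqref{tail} follows from \eqref{Ebound}. If $P_{n,N}=(z-z_0)q$, then orthogonality
gives $z_0\|q\|^2=\langle zq,q\rangle$. So $|z_0|\le3/2+o(1)$ by \eqref{tail}.

Letting $z\to\infty$ in \eqref{BW} we get $h_{n,N}\ge e^{-N\ell-o(N)}$. For the converse,
take monic polynomials $p_n$ with zeros on $\supp\mu$ whose counting measures tend to
$\mu$. Since $U^\mu$ is continuous, $\frac1n\log|p_n|\le-U^\mu+o(1)$ uniformly in $\C$.
Then $h_{n,N}\le\|p_n\|^2\le e^{-N\ell+o(N)}$ by \eqref{Ebound}.

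Now $\frac1n\log|P_{n,N}|+U^\mu$ is harmonic in $2<|z|\le\infty$, vanishes at infinity,
and is at most $o(1)$ by \eqref{BW}. Harnack's inequality completes the proof.
\end{proof}

\subsection{The max--min level}

For $|\zeta|\le M$ define
\begin{align*}
H^L_\zeta(s)&=\Re(\zeta s)-u(L\bar s)+\log L-\ell,\\
H^\infty_\zeta(s)&=\Re(\zeta s)-\log|s|-\sum_kc_k\log|1-s/b_k|-1 .
\end{align*}
Both are superharmonic in $s\in\C$ and equal $+\infty$ at the points $b_k$. As
$L\to\infty$, the difference $H^L_\zeta-H^\infty_\zeta$ is harmonic and tends to $0$
uniformly outside any fixed neighborhood of $0$. There the critical points of
$H^L_\zeta$ are the solutions of $Z_L(s)=\zeta$, where $Z_L(s)=LS^*(Ls)$ and $Z_\infty=Z$.

Put $u_L(\zeta)=\Re V(\zeta/L)-U^{\mu_L}(\zeta)$ and $u_\infty=-U^{\mu_\infty}$, and let
$S_L=2\partial u_L$. By \eqref{legendre0}, for $\zeta\notin\supp\mu_L$,
\begin{equation}\label{legendre}
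Z_L(S_L(\zeta))=\zeta,\qquad H^L_\zeta(S_L(\zeta))=u_L(\zeta).
\end{equation}
This holds for $L=\infty$ too, by passing to the limit.

\begin{definition}
A path is \emph{admissible} if it runs from $0$ to one of the points $b_k$ or to
infinity. For $L\le\infty$ we put
\[
m_L(\zeta)=\sup_{\gamma\ \rm admissible}\ \inf_{s\in\gamma}H^L_\zeta(s),
\]
and we let $D_\zeta$ be the component of $\{H^L_\zeta>m_L(\zeta)\}$ that contains $0$.
\end{definition}

\begin{lemma}\label{lem:level}
The following hold for large $L\le\infty$ and $0<|\zeta|\le M$.
\begin{itemize}
\item[\rm(a)] The functions $m_L$ are uniformly bounded, and $m_L\to m_\infty$ uniformly.
There is $\delta>0$, independent of $L$ and $\zeta$, with $\{|s|\le3\delta\}\subset D_\zeta$.
\item[\rm(b)] For $\zeta$ in a compact set $K\not\ni0$, we may restrict to paths in a disk
$|s|\le R$ that end at some $b_k$ or on $|s|=R$. Hence $m_L$ is $R$-Lipschitz on $K$. Here
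$R$ depends only on $K$ and on upper bounds for $\sum c_k$ and $|b_k|^{\pm1}$.
\item[\rm(c)] $D_\zeta$ is bounded and simply connected, its closure contains no $b_k$,
and its boundary contains a critical point of $H^L_\zeta$. If $L=\infty$, then $D_\zeta$
contains no critical point, and each of its points is reached from $0$ by a path along
which $H^\infty_\zeta$ decreases.
\item[\rm(d)] There is an open set of \emph{generic} $\zeta$, of full measure, with these
properties. The boundary of $D_\zeta$ is a Jordan curve and contains exactly one critical
point $s_*$, which is nondegenerate. Arbitrarily close to $\partial D_\zeta$ there is a
contour that passes once through $s_*$, from one valley to the other, and on which
$H^L_\zeta<m_L(\zeta)$ elsewhere. The function $m_L$ is harmonic near $\zeta$, and
$2\partial m_L(\zeta)=s_*$.
\item[\rm(e)] $m_L=u_L$ for $M/2\le|\zeta|\le M$.
\end{itemize}
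\end{lemma}

\begin{proof}
Write $H=H^L_\zeta$ and $m=m_L(\zeta)$.

(a) Every admissible path meets the circle $|s|=\frac12\min|b_k|$, which bounds $m$ from
above. The segment $[0,b_1]$ bounds $m$ from below. For small $\delta$ and large $L$, the
function $H$ exceeds the upper bound on $|s|\le3\delta$. Outside this disk
$H^L_\zeta-H^\infty_\zeta\to0$ uniformly.

(b) The ray from $0$ in the direction $\bar\zeta$ gives $m\ge-C_0$, where $C_0$ has the
stated dependence. If $R$ is large and $|s|\ge R$, then $H(s)\le\Re(\zeta s)-C_0-2$, and
the gradient of $H-\Re(\zeta s)$ has modulus less than $|\zeta|$. Suppose that $|s|\ge R$
and $H(s)\ge-C_0-1$. Then $\Re(\zeta s)>0$. So the ray from $s$ in the direction
$\bar\zeta$ stays in $|s|\ge R$, and $H$ increases along it. Thus a path that reaches
$|s|=R$ at such a height continues to infinity at no cost.

(c) If $D_\zeta$ contained some $b_k$, or a point with $|s|\ge R$, there would be an
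admissible path with $\inf H>m$. On $\partial D_\zeta$ we have $H=m<\infty$. By the
minimum principle, $H>m$ inside every Jordan curve in $D_\zeta$, so $D_\zeta$ is simply
connected. Suppose that $\partial D_\zeta$ contains no critical point. Then it is a smooth
curve, and pushing it slightly outwards gives a curve with $\max H<m$ that meets every
admissible path. This contradicts the definition of $m$.

For $L=\infty$, $H-m$ is the Green function of $D_\zeta$ with pole at $0$. The last two
claims follow from the Riemann mapping theorem.

(d) Call $\zeta$ generic if the finitely many solutions $s_j$ of $Z_L(s)=\zeta$ in
$|s|\ge\delta$ are simple, lie in $|s|>\delta$, and have distinct heights
$H^L_\zeta(s_j)$. Locally these heights are harmonic functions of $\zeta$, and applying
$2\partial_\zeta$ to them gives the distinct numbers $s_j$. So the generic points form an
open set of full measure.

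By (c), $\partial D_\zeta$ then contains exactly one critical point $s_*$. Near $s_*$ the
set $\{H>m\}$ consists of two sectors. If both were in $D_\zeta$, a Jordan curve in
$D_\zeta\cup\{s_*\}$ would enclose points with $H<m$, contrary to the minimum principle.
So $\partial D_\zeta$ is a Jordan curve with one corner, at $s_*$. Pushing it outwards
except at $s_*$ gives the contour. Since $m_L$ is continuous and is always one of the
heights, it coincides with a single height near $\zeta$.

(e) Put $s_*=S_L(\zeta)$. If $M$ and then $L$ are large, $\zeta s_*$ is close to $1$. By
\eqref{legendre},
\[
H(s_*v)-u_L(\zeta)=\Re v-1-\log|v|+\epsilon(v).
\]
The error $\epsilon$ is harmonic and uniformly small on $1/10\le|v|\le10$, and it vanishes
to second order at $v=1$. So the left side is at most $0$ on $|v|=1$, and at least $0$ on
$[1/10,10]$. It is also positive on the rest of the positive axis, because
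$\log|1-s/b_k|\le|s/b_k|$. The circle gives $m\le u_L(\zeta)$, and the ray gives
$m\ge u_L(\zeta)$.
\end{proof}

\subsection{An integral representation}

Put $\varrho=\delta L$ and $P=P_{n,N}$. The functions $W=e^{NV}$ and $\Psi=PW$ are
holomorphic on $|z|\le2\varrho$, whether or not the $c_kN$ are integers.

\begin{lemma}\label{lem:rep}
For $|z|\le1$ and large $N$,
\begin{equation}\label{rep}
\Psi(z)=\frac{Nh_{n,N}}\pi\,\frac1{2\pi i}\oint_{|y|=2\varrho}
\frac{e^{Nzy}}{\Psi^*(y)}\,B_N(y)\,\frac{dy}y+O\big(e^{-N\varrho^2/2}\big),
\end{equation}
where $B_N$ is holomorphic and $\frac12\le|B_N|\le2$ on $|y|\ge2\varrho$.
\end{lemma}

\begin{proof}
We use that $|V|$ is bounded on $|w|\le2\varrho$ independently of $L$, that
$\Re V(w)\le O(|w|/L)$ in $\C$, and that $|P(w)|\le(|w|+2)^n$. The Cauchy--Pompeiu formula
for $w\mapsto\Psi(w)e^{N(z-w)\bar w}$ on $|w|<\varrho$ gives
\begin{equation}\label{local}
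\Psi(z)=\frac N\pi\int_{|w|<\varrho}\Psi(w)e^{Nz\bar w-N|w|^2}dA(w)
+O\big(e^{-N\varrho^2/2}\big),
\end{equation}
since the boundary term is at most $e^{-N\varrho^2+O(N\varrho)}$.

Let $q$ be the polynomial of degree less than $n$ that interpolates $e^{Nzy}/W^*(y)$ at
the zeros of $P^*$. Hermite's formula reads
\begin{equation}\label{hermite}
\frac{e^{Nz\bar w}}{\overline{W(w)}}=q(\bar w)+\frac{\overline{P(w)}}{2\pi i}
\oint_{|y|=2\varrho}\frac{e^{Nzy}}{\Psi^*(y)}\,\frac{dy}{y-\bar w},\qquad|w|\le\varrho .
\end{equation}
The zeros of $P$ lie in $|z|<2$, so \eqref{hermite} gives $|q|\le e^{3N\varrho}$ on the
circle of radius $\varrho$. Hence $|q(y)|\le e^{3N\varrho}|y/\varrho|^n$ outside it.

Insert \eqref{hermite} in \eqref{local}. By orthogonality, the term with $q$ equals minus
the same integral over $|w|>\varrho$, which is $O(e^{-N\varrho^2/2})$. The other term
gives \eqref{rep} with
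\[
B_N(y)=\frac1{h_{n,N}}\int_{|w|<\varrho}\frac y{y-\bar w}\,|\Psi(w)|^2e^{-N|w|^2}dA(w).
\]
For $|y|\ge2\varrho$ the kernel $y/(y-\bar w)$ has modulus at most $2$ and real part at
least $2/3$. It is integrated against a positive measure whose mass is at most $1$ and
tends to $1$, by \eqref{tail}.
\end{proof}

\subsection{The limiting zero distribution}

\begin{proposition}\label{prop:limit}
For large $L$ the zeros in the model $(\mathcal C,L)$ have a limit $\nu$, and
$U^\nu=U^\mu$ outside $\Omega$. The image $\nu_L$ of $\nu$ under $z\mapsto Lz$ is the
Riesz measure of $m_L$. Its support has zero area and lies in $|\zeta|\le M/2$. As
$L\to\infty$, $\nu_L$ tends weakly to a probability measure $\nu_\infty$, and
$m_\infty=-U^{\nu_\infty}$ in $\C\setminus\{0\}$.
\end{proposition}

\begin{proof}
Let $\zeta$ be generic, and put $z=\zeta/L$ and $y=Ls$ in \eqref{rep}. The closed Jordan
domain $\overline{D_\zeta}$ contains no $b_k$. So the integrand continues analytically
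from $|s|=2\delta$ to a neighborhood of $\overline{D_\zeta}\cap\{|s|\ge2\delta\}$, and we
move the circle to the contour of Lemma \ref{lem:level}(d). By Lemma \ref{lem:ext},
\[
\frac1N\log\left|\frac{L^nh_{n,N}\,e^{N\zeta s}}{\Psi^*(Ls)}\right|\to H^L_\zeta(s)
\]
uniformly near this contour.

Near $s_*$ the left side is the real part of a holomorphic function $\varphi_N$, which has
a nondegenerate critical point $s_N\to s_*$. We let the contour pass through $s_N$ in the
direction of steepest descent. The amplitudes $B_N$ form a normal family and are bounded
away from zero. By Laplace's method, a neighborhood of $s_N$ contributes a term of exact
order $N^{-1/2}e^{N\Re\varphi_N(s_N)}$, and the rest of the contour contributes
exponentially less. The error term $L^ne^{-N\delta^2L^2/2}$ is negligible for large $L$,
since $m_L$ is bounded below independently of $L$. Therefore
\[
\frac1N\log\big|L^n\Psi(\zeta/L)\big|\to m_L(\zeta)
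\]
for almost every $\zeta$ in $|\zeta|<M$.

The left sides are subharmonic and uniformly bounded above. So the dilated zero counting
measures converge vaguely in $|\zeta|<M$ to the Riesz measure $\nu_L$ of $m_L$. By Lemma
\ref{lem:level}(e), $\nu_L$ lives in $|\zeta|\le M/2$ and has the same mass as $\mu_L$,
namely one. So the convergence is weak. The support contains no generic point. Lemma
\ref{lem:ext} gives $U^\nu=U^\mu$ for $|z|>2$, and hence outside $\Omega$.

The convergence of $\nu_L$ follows from Lemma \ref{lem:level}(a). Since $M$ can be taken
arbitrarily large, $m_\infty=u_\infty=\log|\zeta|+o(1)$ near infinity, and so
$m_\infty=-U^{\nu_\infty}$.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $\mathcal C$ be of interval type, and suppose that $m_\infty(\zeta)\ne u_\infty(\zeta)$
for some $\zeta\ne0$. Then for large $L$ we have $\nu\ne\mu$, the support of $\nu$
separates the plane, and $\nu(\C\setminus\R)>0$.
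\end{lemma}

\begin{proof}
We have $\nu_\infty\ne\mu_\infty$, so $\nu\ne\mu$ for large $L$. The measure $\nu$ is
symmetric in $\R$. Suppose that $\C\setminus\supp\nu$ is connected. By folding paths, so
is its intersection with the upper half plane. There $U^\nu-U^\mu$ is harmonic and
vanishes near infinity, so it vanishes identically. Then $U^\nu=U^\mu$ almost everywhere,
a contradiction. Finally, a compact subset of $\R$ does not separate the plane.
\end{proof}

\subsection{Weak insertions}

From now on $H_\zeta$, $m$ and $D_\zeta$ refer to $L=\infty$, unless $L$ is shown.

\begin{lemma}\label{lem:weak}
Add a charge $\varepsilon$ at each point of a finite set $\mathcal B$ that avoids $0$ and
the $b_k$. As $\varepsilon\to0$, the level $m^\varepsilon$ of the new configuration
converges locally uniformly in $\C\setminus\{0\}$ to
\[
\widehat m(\zeta)=\max\Big(m(\zeta),\ \max_{b\in\mathcal B\cap D_\zeta}H_\zeta(b)\Big).
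\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:level}(c), $\widehat m$ is the max--min level of the old function
$H_\zeta$ when paths may also end in $\mathcal B$. By Lemma \ref{lem:level}(b), whose proof
for $L=\infty$ applies to any configuration, we may work in a fixed disk $|s|\le R$, and
pointwise convergence suffices. In this disk $H_\zeta^\varepsilon\ge H_\zeta-O(\varepsilon)$,
so $\liminf m^\varepsilon\ge\widehat m$.

Conversely, take an admissible path for the new configuration. If it comes within
distance $d$ of a point of $\mathcal B$, stop it at the first such time and finish with a
segment to that point. Before that time
$H_\zeta\ge H_\zeta^\varepsilon-O(\varepsilon\log(1/d))$, and along the segment $H_\zeta$
varies by $O(d)$. Let $\varepsilon\to0$ and then $d\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}\label{sec:two}

\subsection{The arc for one insertion}

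We start from the configuration $\{(1,c)\}$ with small $c$, so that $Z(s)=1/s+c/(s-1)$.
Its arc is known from Pad\'e approximants to the exponential and from Laguerre polynomials
\cite{SV,KM}. We derive what we need. The solutions of $Z(s)=\zeta$ are
\[
s^\pm(\zeta)=\frac{\zeta+1+c\pm\Lambda(\zeta)}{2\zeta},\qquad
\Lambda(\zeta)=(1+c)\Big(1-\frac\zeta{\zeta_c}\Big)^{1/2}
\Big(1-\frac\zeta{\overline{\zeta_c}}\Big)^{1/2},
\]
where $\zeta_c=(1+i\sqrt c)^2$. We use principal branches in the disk
$|\zeta|\le1+c=|\zeta_c|$. Then $\Re\Lambda>0$, except at $\zeta_c$ and
$\overline{\zeta_c}$. The difference of the two critical heights is
\[
\Theta(\zeta)=H_\zeta(s^+)-H_\zeta(s^-)=\Re\int_{\zeta_c}^\zeta\Lambda(w)\frac{dw}w .
\]
It is symmetric in $\R$, and it increases strictly from $-\infty$ along each radius.

On the boundary circle $\Lambda^2=2\zeta(\Re\zeta-\Re\zeta_c)$, and the angular derivative
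of $\Theta$ is $-\Im\Lambda$. So along the upper semicircle $\Theta$ decreases until
$\zeta_c$ and increases afterwards. Thus $\Theta\ge0$ on the circle, and $\Theta$ vanishes
exactly once on each radius. Let $\Delta$ be the part of this zero curve on which
$|\arg\zeta|\ge\arg\zeta_c$.

Continue $\Lambda$ from $0$ to $\C\setminus\Delta$. It stays positive on $[0,\infty)$, so
it behaves like $\zeta$ at infinity. The corresponding continuation of $s^-$ is
holomorphic in $\C\setminus\Delta$ and behaves like $1/\zeta$. By Lemma \ref{lem:GQ} it is
the Cauchy transform of a one-cut regular measure $\mu_\infty$ on $\Delta$. So the
configuration is regular. In the region between $\Delta$ and the circle we have
$C_{\mu_\infty}=s^+$.

As $c\to0$ we have $\Lambda\to1-\zeta$ and $\Theta\to\log|\zeta|+1-\Re\zeta$. Hence
$s^+\to1/\zeta$, and $\Delta$ tends to the Szeg\H{o} curve
\[
\mathcal S=\{\zeta:|\zeta e^{1-\zeta}|=1,\ |\zeta|\le1\}.
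\]

\subsection{Position of the second insertion}

Let $R$ be the constant of Lemma \ref{lem:level}(b) for $K=\overline{D(1,1/2)}$, total
charge at most $1$, and $1/2\le|b_k|\le2$. Fix $d\in(0,1/2)$ with $Rd<\eta$.

Put $\omega=e^{-3\pi i/4}$. The elementary inequality
\begin{equation}\label{elem}
e^{-2v}<1-2v+2v^2,\qquad v>0,
\end{equation}
with $v=1-\Re\zeta$, shows that $|\Im\zeta|<1-\Re\zeta$ on $\mathcal S\setminus\{1\}$. So
there is $\alpha>0$ such that $\Re((\zeta-1)\omega)\ge2\alpha$ on
$\Delta'=\Delta\setminus D(1,d)$, for all small $c$. Choose $B\ge2$ such that
$\alpha y-\log y>2$ for $y\ge B$, and put
\[
b=1+cB\omega .
\]

\begin{lemma}\label{lem:b}
For small $c$ the following hold.
\begin{itemize}
\item[\rm(a)] $b\notin\overline\Sigma$.
\item[\rm(b)] $m(p)>H_p(b)$ at the point $p=Z(b)$.
\item[\rm(c)] $b\in D_\zeta$ for every $\zeta\in\Delta'$.
\end{itemize}
\end{lemma}

\begin{proof}
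As $c\to0$, the point $p$ tends to $p_0=1+1/(B\omega)=1-v+iv$, where $v=1/(\sqrt2B)$. We
have $|p_0|<1$, and $\log|p_0|>\Re p_0-1$ by \eqref{elem}. So for small $c$ the point $p$
lies between $\Delta$ and the circle $|\zeta|=1+c$.

(a) If $b\in\overline\Sigma$, then $b=C_{\mu_\infty}(p)=s^+(p)$. But $b\to1$, while
$s^+(p)\to1/p_0\ne1$.

(b) We have $H_p(b)\to\Re p_0-1$. The ray from $0$ in the direction $\bar p$ gives
$\liminf m(p)\ge\log|p_0|$.

(c) Let $\zeta\in\Delta'$. The level $m(\zeta)$ is a critical height, and the two heights
agree on $\Delta$. Since $s^-=1+c/(\zeta-1)+O(c^2)$, uniformly on $\Delta'$,
\begin{equation}\label{mc}
m(\zeta)=\Re\zeta-1-c\log c+c\big(1+\log|\zeta-1|\big)+O(c^2)\le\Re\zeta-1-c\log c+2c .
\end{equation}
There is $x_0\in(0,1)$, independent of $c$ and $\zeta$, such that
\[
\Re(\zeta s)-\log|s|\ge\Re\zeta+\alpha x\qquad\text{for }s=1+x\omega,\quad0\le x\le x_0 .
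\]
We join $0$ to $s'=1+x_0\omega$, and $s'$ to $b$, by segments.

On the first segment $|\zeta s|<1$ for small $c$, so $\Re(\zeta s)-\log|s|$ decreases along
it. Hence $H_\zeta\ge\Re\zeta-1+\alpha x_0-c\log2$ there, which exceeds $m(\zeta)$ for
small $c$. On the second segment $s=1+cy\omega$ with $y\ge B$, and \eqref{mc} gives
\[
H_\zeta(s)-m(\zeta)\ge c(\alpha y-\log y-2)>0 .\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

Fix a small rational $c<\eta$. Add a rational charge $\varepsilon<c$ at $b$. By Lemmas
\ref{lem:b}(a) and \ref{lem:stable}, the new configuration is regular for small
$\varepsilon$, and its arc tends to $\Delta$. Below, $\mu_L,\nu_L,m_L,Z_L$ and $H^L_\zeta$
belong to the new configuration. We take $\varepsilon$ small and then $L$ large, so that
Propositions \ref{prop:droplet} and \ref{prop:limit} apply.

\medskip\noindent\emph{Mass on the arc.}
Let $\widehat m$ be as in Lemma \ref{lem:weak}, and let $\widehat\nu$ be its Riesz measure
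in $\C\setminus\{0\}$. The set $\mathcal O=\{\zeta\ne0:b\in D_\zeta\}$ is open, and it
contains $\Delta'$ by Lemma \ref{lem:b}(c). On $\mathcal O$ the function
$\widehat m(\zeta)=H_\zeta(b)$ is affine, so $\widehat\nu(\mathcal O)=0$. Since
$\widehat m$ is $R$-Lipschitz on $K$, we also have $\widehat\nu(D(1,d))\le Rd<\eta$.

Take a compact neighborhood $K'$ of $\Delta$ inside $\mathcal O\cup D(1,d)$. Then
$\widehat\nu(K')<\eta$. By Lemma \ref{lem:weak} and Proposition \ref{prop:limit}, we get
$\nu_L(K')<\eta$ for small $\varepsilon$ and large $L$. Since also $\supp\mu_L\subset K'$,
we obtain $\nu(\supp\mu)<\eta$.

\medskip\noindent\emph{The support separates the plane.}
By Lemma \ref{lem:b}(b) there is a small circle $\Gamma_b$ around $b$ on which
$\widehat m(Z(s))>H_{Z(s)}(s)$. For small $\varepsilon$ and large $L$ it follows that
\begin{equation}\label{omit}
m_L(\zeta)>H^L_\zeta(s)\qquad\text{whenever }s\in\Gamma_b,\ \zeta=Z_L(s).
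\end{equation}
The function $\sigma=2\partial m_L$ is continuous on
$\mathcal U=D(0,M)\setminus\supp\nu_L$. At generic points, which are dense, it satisfies
$Z_L(\sigma)=\zeta$ and $H^L_\zeta(\sigma)=m_L(\zeta)$. By \eqref{omit} and continuity,
$\sigma$ takes no value on $\Gamma_b$.

Near $|\zeta|=M$ the values of $\sigma$ are close to $0$, so they lie outside $\Gamma_b$.
On the other hand $\sigma\to2\partial\widehat m=b$ in $L^1_{\rm loc}(\mathcal O)$, as
$L\to\infty$ and then $\varepsilon\to0$. So $\sigma$ also takes values inside $\Gamma_b$.
Hence $\mathcal U$ is disconnected, and so is $\C\setminus\supp\nu$. \qed

\section{Proofs of Theorems \ref{thm:interval}, \ref{thm:five} and \ref{thm:convex}}
\label{sec:interval}

\subsection{Proof of Theorem \ref{thm:interval}}

We first find a measure close to $\delta_0$ whose support is close to $[-1,1]$. Let
$\Pi=\C\setminus((-\infty,-1]\cup[1,\infty))$. For $\kappa>0$ put
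\[
Z_\kappa(s)=\frac1s+\frac{\kappa s}{\sqrt{1-s^2}},\qquad s\in\Pi .
\]
Write $1/s=\cosh\theta$ with $\theta=x+iy$ and $x>0$. Then
$Z_\kappa=\cosh\theta+\kappa/\sinh\theta$, and
\[
|s|^2\,\frac{\Im Z_\kappa(s)}{\Im s}=\frac{\kappa\coth x}{\sinh^2x+\sin^2y}-1 .
\]
The right side has negative $x$-derivative, and it decreases from $+\infty$ to $-1$. So
Lemma \ref{lem:interval} applies with the analytic Jordan domain
\[
\Sigma_\kappa=\{0\}\cup\{s:(\sinh^2x+\sin^2y)\tanh x>\kappa\}\Subset\Pi .
\]
As $\kappa\to0$ these domains increase to $\Pi$. The endpoints of the interval are
$\pm(\cosh x+\kappa/\sinh x)$ with $\sinh^2x\tanh x=\kappa$, and they tend to $\pm1$.

\medskip\noindent\emph{Passage to point charges.}
MacLane's theorem \cite{Ma} states that a zero free holomorphic function inside a
rectifiable Jordan curve is a locally uniform limit of polynomials whose zeros lie on the
curve. We apply it to $\exp(\kappa(1-\sqrt{1-s^2}))$ in $\Sigma_{\kappa/2}$, take
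logarithmic derivatives, and average over the reflections in the two axes. This
approximates $Z_\kappa$, locally uniformly in $\Sigma_{\kappa/2}$, by functions \eqref{Z}
of symmetric configurations with rational charges on $\partial\Sigma_{\kappa/2}$.

We also choose $b_\kappa\in(0,1)$ in $\Sigma_{\kappa/2}\setminus\overline{\Sigma_\kappa}$,
and add a small rational charge $\varepsilon$ at $\pm b_\kappa$. Note that $b_\kappa\to1$.
If the approximation is good enough and $\varepsilon$ is small enough, the resulting
configuration $\mathcal C_\kappa$ has the following properties, where
$\psi(s)=\sum c_k\log|1-s/b_k|$.
\begin{itemize}
\item[(i)] It is of interval type, and its endpoints are within $\kappa$ of those for
$Z_\kappa$. This follows from Lemma \ref{lem:stable}.
\item[(ii)] $|\psi(s)-\kappa\Re(1-\sqrt{1-s^2})|\le\kappa$ on $\Sigma_\kappa$.
\item[(iii)] $\psi\le2\kappa$ on $[-b_\kappa,b_\kappa]$. Here we use that the two added
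charges contribute $\varepsilon\log|1-s^2/b_\kappa^2|\le0$.
\end{itemize}

\noindent\emph{The level.}
Let $m^\kappa$ be the level of $\mathcal C_\kappa$. We claim that
$m^\kappa(\zeta)\to m_*(\zeta)$ as $\kappa\to0$, for every $\zeta\notin\R$. By (ii), the
function $H_\zeta$ differs from
\[
H^0(s)=\Re(\zeta s)-\log|s|-1
\]
by a term that tends to $0$ locally uniformly in $\Pi$. The function $H^0$ decreases along
rays in the disk $|\zeta s|\le1$, and it is at most $\log|\zeta|$ on the boundary circle.

Let $\lambda>m_*(\zeta)$. The compact set $K=\{|\zeta s|\le1,\ H^0\ge\lambda\}$ is starlike,
and $H^0=\lambda$ on $\partial K$. By \eqref{mstar} it contains neither $1$ nor $-1$, so
$K\subset\Pi$. For small $\kappa$ we have $K\subset\Sigma_\kappa$, and then every
admissible path meets $\partial K$. Hence $\limsup m^\kappa(\zeta)\le\lambda$.

For the lower bound, note that $H_\zeta$ has a critical point $s_\kappa\to1/\zeta\in\Pi$.
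On the segment $[0,s_\kappa]$ we have $H_\zeta\ge\log|\zeta|-o(1)$. Since $D_\zeta$
contains no critical point, $\liminf m^\kappa(\zeta)\ge\log|\zeta|$. If $|\zeta|\le1$, then
the admissible segments $[0,\pm b_\kappa]$ and (iii) also give
$\liminf m^\kappa(\zeta)\ge|\Re\zeta|-1$. This proves the claim.

\medskip\noindent\emph{Conclusion.}
The circle $|s|=1/2$ shows that the $m^\kappa$ are locally bounded above. So the measures
$\nu_\infty$ of $\mathcal C_\kappa$ tend weakly to $\nu_*$. The support of $\nu_*$ meets
$\R$ only at $0$ and $\pm1$, and $\nu_*$ has no atoms, so $\nu_*(\R)=0$. In particular
$\nu_\infty\ne\mu_\infty$ for small $\kappa$.

Take a sequence $\kappa\to0$, and for each $\kappa$ take $L$ sufficiently large. Part (a)
follows from Proposition \ref{prop:droplet}, which also gives $Lx_1\to1$. Parts (b) and (c)
follow from Proposition \ref{prop:limit} and Lemma \ref{lem:sep}. \qed

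\subsection{Proof of Theorem \ref{thm:five}}

For charges $c$ at $\pm i$, the function $g$ of Lemma \ref{lem:interval} is
\[
g_0(s)=-\frac1{|s|^2}+cJ(s),\qquad J(s)=\frac{2(1-|s|^2)}{|1+s^2|^2}.
\]
With $y=|s|^2$ and $\theta=\arg s$ we have
\[
-|s|^2|1+s^2|^2g_0=(2c+1)y^2-2(c-\cos2\theta)y+1 .
\]
The discriminant is at least $4c(c-4)>0$. So there are two simple positive roots, and the
smaller one is less than $1$. It traces the boundary $\Gamma_0$ of a domain $\Sigma_0$ as
in Lemma \ref{lem:interval}. Let $s_0$ be the positive real point of $\Gamma_0$. The
tangent there is vertical.

\medskip\noindent\emph{A conjugate pair destroys convexity.}
For small $d>0$, add the charge $\varepsilon=d^{7/2}$ at $b=s_0+d(1+i)$ and at $\bar b$. We
choose $d$ so that $\varepsilon$ is rational. The two points are at distance $d(1+o(1))$
from $\Sigma_0$, and the new function is
\[
g(s)=g_0(s)+d^{3/2}J\Big(\frac{s-s_0-d}d\Big).
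\]
On the $d/2$-neighborhood of $\Sigma_0$ the added term is $O(d^{3/2})$, and its gradient is
$O(d^{1/2})$. The outer normal derivative of $g_0$ on $\Gamma_0$ is positive. So in this
neighborhood $g$ vanishes exactly on a Jordan curve within $O(d^{3/2})$ of $\Gamma_0$. On
this curve $\nabla g\ne0$, and inside it $g<0$. By Lemma \ref{lem:interval} the new
configuration is of interval type. From now on $Z,\Sigma,G,H_\zeta$ and $u_\infty$ refer to it.

Let $s_1=s_0+O(d^{3/2})$ be the positive real point of $\partial\Sigma$. Then $Z'(s_1)=0$
and $Z''(s_1)>0$, and $x_1=Z(s_1)$ is the right endpoint of $\Delta$. Since $(1+i)^4=-4$,
\[
Z'''(s_1)=O(1)-12\,d^{7/2}\,\Re\,(s_1-b)^{-4}=3d^{-1/2}(1+o(1))>0 .
\]
The function $G(x)$ is the half sum of the two solutions of $Z(s)=x$ near $s_1$. Inverting
the Taylor series gives
\[
G(x_1)=s_1,\qquad G'(x_1)=-\frac{Z'''(s_1)}{3Z''(s_1)^2}<0 .
\]

\noindent\emph{A real charge blocks the contour.}
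Fix such a $d$. We have $u_\infty'=G$ on $\Delta$, so $u_\infty$ is strictly concave on
$\Delta$ near $x_1$. Take $x\ne0$ slightly to the left of $x_1$. By \eqref{legendre},
\[
u_\infty(x)<u_\infty(x_1)+s_1(x-x_1)=H_x(s_1).
\]
On $(0,s_1]$ we have $H_x'=x-Z<0$. So for $b'$ slightly larger than $s_1$,
\[
\min_{[0,b']}H_x>u_\infty(x).
\]

Add a small rational charge $\varepsilon'$ at $b'$. Since $b'\notin\overline\Sigma$, the
configuration stays of interval type. The new charge only increases $H_x$ on $[0,b']$, and
this segment is now admissible. So the new level at $x$ is at least $\min_{[0,b']}H_x$.
On the other hand, the new measure $\mu_\infty$ tends to the old one as
$\varepsilon'\to0$. By the principle of descent, the new value of $u_\infty(x)$ is at most
the old value plus $o(1)$. Hence the hypothesis of Lemma \ref{lem:sep} holds for small
$\varepsilon'$. That lemma and Propositions \ref{prop:droplet} and \ref{prop:limit}, with
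$L=a$, give the theorem. \qed

\subsection{Proof of Theorem \ref{thm:convex}}

(a) Let $\Delta_L=\supp\mu_L$. On this interval
\[
u_L'(y)=\Re S_{L,\pm}(y)=G_L(y)+L^{-1}V'(y/L),
\]
where $\pm$ denotes boundary values from above and below. Since $G_L\to G$ near $\Delta$,
the function $u_L$ is convex on $\Delta_L$ for large $L$.

The points $S_{L,\pm}(y)$ trace a closed curve close to $\Gamma$. It winds once around $0$
and around none of the $b_k$, so it meets every admissible path. For $x,y\in\Delta_L$,
\eqref{legendre} and convexity give
\begin{equation}\label{tangent}
H^L_x(S_{L,\pm}(y))=u_L(y)+u_L'(y)(x-y)\le u_L(x).
\end{equation}
So $m_L\le u_L$ on $\Delta_L$.

The difference $m_L-u_L$ is bounded and continuous off $0$. It is subharmonic in
$D(0,M)\setminus(\Delta_L\cup\{0\})$, and it vanishes for $M/2\le|\zeta|\le M$. By the
maximum principle it is at most $0$. It attains this value at interior points, so it
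vanishes identically. Hence $\nu=\mu$. The second statement follows because the hypothesis
$G'>0$ is stable, by Lemma \ref{lem:stable}.

\medskip
(b) If $m\ne u_\infty$ somewhere in $\C\setminus\{0\}$, then Lemma \ref{lem:sep} applies
and no charge has to be added. So assume $m=u_\infty$. By Lemma \ref{lem:level}(d), for
generic $\zeta$ in the upper half plane, the saddle point on $\partial D_\zeta$ is then
$C_{\mu_\infty}(\zeta)$.

Choose an interior point $x\ne0$ of $\Delta$ with $G'(x)<0$. The point
$s_0=C_{\mu_\infty,+}(x)\in\Gamma$ is a nonreal, nondegenerate saddle point of $H_x$. By
the equality in \eqref{tangent}, the restriction of $H_x$ to $\Gamma$ has second derivative
$-G'(x)>0$ with respect to $y$ at $s_0$. So $\Gamma$ passes through both of the sectors at
$s_0$ in which $H_x>H_x(s_0)$. Hence we can choose a point outside $\overline\Sigma$ in each
of these sectors, close to $s_0$.

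Take a generic $\zeta$ in the upper half plane, close to $x$. By the Morse lemma with
parameters, the two points lie in the two ascending sectors of $H_\zeta$ at
$C_{\mu_\infty}(\zeta)$. One of these sectors belongs to $D_\zeta$. So we have found a
nonreal point $b\in D_\zeta\setminus\overline\Sigma$.

Add a charge $\varepsilon$ at $b$ and at $\bar b$. For small $\varepsilon$ the
configuration stays of interval type, and the new value of $u_\infty(\zeta)$ tends to the
old one. By Lemma \ref{lem:weak}, the new level at $\zeta$ tends to a limit that is at
least $H_\zeta(b)>m(\zeta)=u_\infty(\zeta)$. Lemma \ref{lem:sep} completes the proof. \qed

\section{Conclusion and further work}

A one-cut regular mother body does not by itself locate the zeros, even if it is a real
interval and the model has both reflection symmetries. An extension of
\eqref{KKLformula} to general insertions therefore needs a further hypothesis. In
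\cite{KKL} the analysis rests on additional inequalities that involve a second equilibrium
measure. For distant insertions of interval type, Theorem \ref{thm:convex} shows that
$G'>0$ is sufficient, and that $G'\ge0$ is necessary for a conclusion that survives weak
insertions outside $\overline\Sigma$.

Several questions remain. We have not treated the borderline case in which $G'\ge0$ has a
zero, nor insertions at a moderate distance from the droplet. For a mother body on an arc,
the least number of insertions in a counterexample is two. For a real interval we only know
that it is at most five. Finally, the two charges in Theorem \ref{thm:two} are very unequal,
and we do not know whether a one-cut regular counterexample with two equal charges exists.

\begin{thebibliography}{99}

\bibitem{BBLM} F. Balogh, M. Bertola, S.-Y. Lee and K.D.T-R McLaughlin, Strong asymptotics
of the orthogonal polynomials with respect to a measure supported on the plane,
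Comm. Pure Appl. Math. 68 (2015), 112--172.

\bibitem{BH} F. Balogh and J. Harnad, Superharmonic perturbations of a Gaussian measure,
equilibrium measures and orthogonal polynomials, arXiv:0808.1770.

\bibitem{BKP} S. Berezin, A.B.J. Kuijlaars and I. Parra, Planar orthogonal polynomials as
type I multiple orthogonal polynomials, SIGMA 19 (2023), 020.

\bibitem{BK} P.M. Bleher and A.B.J. Kuijlaars, Orthogonal polynomials in the normal matrix
model with a cubic potential, Adv. Math. 230 (2012), 1272--1321.

\bibitem{BS} P.M. Bleher and G.L.F. Silva, The mother body phase transition in the normal
matrix model, Mem. Amer. Math. Soc. 265 (2020), arXiv:1601.05124.

\bibitem{BG} R.P. Boyer and W.M.Y. Goh, Appell polynomials and their zero attractors,
arXiv:0809.1266.

\bibitem{BFKL} S.-S. Byun, P.J. Forrester, A.B.J. Kuijlaars and S. Lahiry, Orthogonal
polynomials in the spherical ensemble with two insertions, arXiv:2503.15732.

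\bibitem{CJ} A. Campbell and J. Jalowy, P\'olya--Schur problems and free probability,
arXiv:2605.31356.

\bibitem{El} P. Elbau, Random normal matrices and polynomial curves, arXiv:0707.0425.

\bibitem{Gu} B. Gustafsson, On mother bodies of convex polyhedra, SIAM J. Math. Anal. 29
(1998), 1106--1117.

\bibitem{HS1} C. H\"agg and B. Shapiro, The full shadow of a polynomial I. The limiting core
and the transient set, arXiv:2610.09602.

\bibitem{HS2} C. H\"agg and B. Shapiro, The full shadow of a polynomial II. Vanishing root
masses and holes, arXiv:2610.40842.

\bibitem{He} H. Hedenmalm, Addendum to ``Soft Riemann-Hilbert problems and planar orthogonal
polynomials'', arXiv:2612.26530.

\bibitem{HW} H. Hedenmalm and A. Wennman, Planar orthogonal polynomials and boundary
universality in the random normal matrix model, Acta Math. 227 (2021), 309--406.

\bibitem{Ho} L. H\"ormander, Notions of Convexity, Birkh\"auser, Boston, 1994.

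\bibitem{KKL} M. Kieburg, A.B.J. Kuijlaars and S. Lahiry, Orthogonal polynomials in the
normal matrix model with two insertions, arXiv:2408.12952.

\bibitem{KM} A.B.J. Kuijlaars and K.T-R McLaughlin, Riemann-Hilbert analysis for Laguerre
polynomials with large negative parameter, Comput. Methods Funct. Theory 1 (2001), 205--233.

\bibitem{LY17} S.-Y. Lee and M. Yang, Discontinuity in the asymptotic behavior of planar
orthogonal polynomials under a perturbation of the Gaussian weight,
Comm. Math. Phys. 355 (2017), 303--338.

\bibitem{LY23} S.-Y. Lee and M. Yang, Strong asymptotics of planar orthogonal polynomials:
Gaussian weight perturbed by finite number of point charges,
Comm. Pure Appl. Math. 76 (2023), 2888--2956.

\bibitem{Ma} G.R. MacLane, Polynomials with zeros on a rectifiable Jordan curve,
Duke Math. J. 16 (1949), 461--477.

\bibitem{ST} E.B. Saff and V. Totik, Logarithmic Potentials with External Fields,
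Springer, Berlin, 1997.

\bibitem{SV} E.B. Saff and R.S. Varga, On the zeros and poles of Pad\'e approximants to
$e^z$. III, Numer. Math. 30 (1978), 241--266.

\bibitem{Sz} G. Szeg\H{o}, \"Uber eine Eigenschaft der Exponentialreihe,
Sitzungsber. Berl. Math. Ges. 23 (1924), 50--64.

\end{thebibliography}

\end{document}
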